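# Estimating the Entropy of an Energy Landscape: Shortest Confidence Intervals and the Number of Random Starts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to survey a function that can only be evaluated pointwise is to run a local descent from $K$ random starting models. Deng and Scales summarized such a landscape by an entropy $C_e$ that reflects both the widths and the depths of its basins. They proposed a confidence interval for $C_e$ whenever each basin expects at least five visits. Are five visits enough? Must every minimum be found? How short can a valid interval be? We answer these questions for landscapes whose basins have relative volume at least $\rho$. We give an explicit interval with guaranteed finite-sample coverage, and we determine the smallest possible worst-case half-width as $\rho\to0$, including its leading constant. In particular, a fixed accuracy $\varepsilon$ at confidence $1-\alpha\ge 2/3$ requires
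$$K=\frac1\rho\Big[2\ln\ln\frac1\rho-\ln\Big(32\,\varepsilon\ln\frac1{1-\alpha}\Big)+o(1)\Big]$$
starts, and this many suffice. No fixed number of visits per basin is enough for any estimator, but the entropy can be estimated with far fewer starts than are needed to find every minimum.

## I. How Many Random Starts Does a Landscape Need?

Let $F$ be a bounded function on a model space $\mathcal M\subset\mathbf R^N$, with finitely many local minima $\mathbf m_1,\dots,\mathbf m_n$ and values $y_i=F(\mathbf m_i)$. We assume that an exact local descent carries almost every model to one of these minima. The basin of $\mathbf m_i$ occupies a fraction $p_i$ of $\mathcal M$, and $p_m=\min_i p_i$. None of these quantities is known in advance. Each descent is expensive, so we want to learn about them from as few descents as possible.

### A. Random Hill Climbing

The data come from the following search.

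**Algorithm 1 (Ideal random hill climbing, RHC).**

1. Draw $K$ starting models independently and uniformly from $\mathcal M$.
2. Run the exact local descent from each of them.
3. Return the converged models and their function values.

The numbers $k_i$ of runs ending at $\mathbf m_i$ are multinomial with parameters $K$ and $(p_i)$. If $k_i=0$, we learn neither the value of $\mathbf m_i$ nor that it exists.

### B. Earlier Work on Landscapes and Entropy

Falcioni et al. [1] used the entropy of basin sizes to describe energy landscapes. Deng and Scales [2] multiplied each size by a Boltzmann factor, whose temperature is the mean height of the local minima above the global minimum. They called the resulting entropy $C_e$. Their main result, Theorem 2 of [2], asserts that the plug-in estimate of $C_e$ is approximately normal, unbiased and consistent, and it supplies a confidence interval when $Kp_m\ge5$. The derivation is a linearization that treats the temperature and the normalizing constant as known. We will see that the interval can have coverage close to zero.

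Other studies of random starts concern stopping rules [3] or the discovery of all local minima [4]. For $1/\rho$ equal basins, discovery is the coupon collector's problem and takes about $\rho^{-1}\ln(1/\rho)$ starts.

Much more is known about the unweighted entropy $-\sum p_i\ln p_i$. Valiant and Valiant [5], Jiao et al. [6], and Wu and Yang [7] showed that fixed accuracy takes of order $n/\ln n$ samples. Yu and Miao [8] give Berry–Esseen bounds. Replacing logarithms by harmonic sums makes the bias exponentially small. This idea is due to Grassberger [9] and Zhang [10], is studied further in [11, 12], and is used below.

These results do not cover $C_e$. Its temperature is an unweighted average over all minima, so a basin that is almost never visited counts as much as the largest one. We know of no earlier finite-sample interval or minimax analysis for $C_e$.

In this paper we provide both. Theorem 1 gives a valid interval and the correct asymptotic variance. Theorem 2, the main result, identifies the smallest half-width attainable by any estimator. It shows that the cost of estimating $C_e$ lies strictly between the cost of estimating the unweighted entropy and the cost of finding all minima.

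## II. Measures of Topography and Their Estimates

### A. Definitions

**Definition 1 (Landscape entropy [2]).** Let $\sigma=\frac1n\sum_i(y_i-y_{\min})$. Put $u_i=(y_i-y_{\min})/\sigma$, with $u_i=0$ if $\sigma=0$. Then
$$v_i=e^{-u_i},\qquad Z=\sum_ip_iv_i,\qquad q_i=\frac{p_iv_i}{Z},\qquad C_e=-\sum_iq_i\ln q_i. \tag{1}$$

The observed temperature differs from $\sigma$, so our estimates include a factor $s$ that rescales it.

**Definition 2 (Estimates).** Let $x_i=k_i/K$, $S=\{i:k_i>0\}$ and $\hat n=|S|$. For $i\in S$, compute $\hat u_i$ as in Definition 1, using only the minima in $S$. Put
$$\hat Z(s)=\sum_{i\in S}x_ie^{-s\hat u_i},\qquad \hat q_i(s)=\frac{x_ie^{-s\hat u_i}}{\hat Z(s)}, \tag{2}$$
$$\tilde C(s)=\sum_{i\in S}\hat q_i(s)\Big[\ln\frac1{\hat q_i(s)}+b(k_i)\Big],\qquad b(k)=\sum_{j=k}^{K-1}\frac1j-\ln\frac Kk. \tag{3}$$
Write $\tilde C_e=\tilde C(1)$. The plug-in estimate $\hat C_e$ of [2] is the same expression at $s=1$ without the term $b(k_i)$.

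Comparing the sum with an integral gives $0\le b(k)\le1/k$. Throughout, $\rho>0$ is a lower bound for $p_m$, and
$$\lambda=K\rho,\qquad \theta=e^{-\lambda},\qquad L=\ln(1/\rho). \tag{4}$$
Thus $n\le1/\rho$ and $0\le C_e\le L$. Any given minimum is missed with probability at most $\theta$.

### B. Two Examples

**Example 1 (Five visits per basin).** Take $n$ basins of equal width and depth, and let $K=5n$. Then $C_e=\ln n$ and $\hat C_e\le\ln\hat n$. As $n\to\infty$, we have $\hat n/n\to1-e^{-5}$ in probability, so $C_e-\hat C_e$ stays bounded away from zero. The half-width in Theorem 2 of [2] is here $O(\ln K/\sqrt K)$. Its coverage therefore tends to zero.

**Example 2 (A narrow, high basin).** Add to a landscape one basin of tiny volume whose minimum has a huge value. Then $\sigma$ becomes huge, all the old weights $v_i$ approach $1$, and $C_e$ approaches the unweighted entropy of $p$. A basin of negligible probability can thus change $C_e$ substantially without containing the global minimum. This is why a lower bound on $p_m$ is needed.

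The first example is the familiar plug-in bias, which $b$ reduces. The second is an obstacle for every estimator.

## III. Analysis of Confidence Intervals

We begin with statements that hold for every landscape and every exact descent method. Define
$$\xi_i=-\frac{q_i}{p_i}(\ln q_i+C_e),\qquad \bar\xi=\sum_ix_i\xi_i,\qquad V=\sum_i\frac{q_i^2}{p_i}(\ln q_i+C_e)^2. \tag{5}$$
The variable $\bar\xi$ is an average of $K$ independent, identically distributed terms with mean $0$ and variance $V$. Both theorems of this section are proved in the appendix.

**Theorem 1.** *Perform an ideal RHC with population $K$ on a function with $p_m\ge\rho$.*

1. *Let $0<\alpha<1$ and $\lambda\ge\ln(10/\alpha)$. Put $\eta=5\theta/\alpha$, $\hat c=1/\hat Z\big(\tfrac1{1-\eta}\big)$ and $\Delta=2\sqrt{\hat c/(\alpha K)}$. With probability at least $1-\alpha$,*
$$|\tilde C_e-C_e|\le\delta:=\Delta(1+\Delta)\big(\tfrac12\ln\hat n+5\big)+\frac{2\theta}{\alpha}(\ln\hat n+4)(\ln\hat c+3). \tag{6}$$

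2. *Along any sequence of functions and populations with $\lambda\to\infty$,*
$$\tilde C_e-C_e=(1+o_P(1))\,\bar\xi+O_P\Big(\frac1{\sqrt{KZ\lambda}}+\theta\ln(en)\ln\frac eZ\Big), \tag{7}$$
*and $\hat C_e=\tilde C_e+O_P(1/\lambda)$. In particular, for fixed $F$, both $\sqrt K(\tilde C_e-C_e)$ and $\sqrt K(\hat C_e-C_e)$ converge in law to $\mathcal N(0,V)$.*

The variance $V$ has the usual form for self-normalized importance sampling. It differs in general from the variance in [2], because the normalizing constant fluctuates too.

**Example 3.** At 90% confidence, part 1 requires $\lambda\ge\ln100\approx4.61$. It therefore applies under the hypothesis $Kp_m\ge5$ of [2]. For $K=10^5$, $\lambda=12$, $\hat n=500$ and $\hat c=2$, it gives $\delta\approx0.24$.

We next ask how short an interval can be. Fix $N\ge2$ and take the descent to be the gradient flow. Let $\mathcal F_\rho$ be the class of smooth functions on $[0,1]^N$ that satisfy the assumptions of Section I and have $p_m\ge\rho$.

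An *estimator* is any function $T$ of the output of Algorithm 1. It may depend on $\rho$ and $\alpha$. Let $\varepsilon^*(K,\rho)$ be the infimum of those $\varepsilon$ for which some estimator satisfies
$$\Pr(|T-C_e|\le\varepsilon)\ge1-\alpha\quad\text{for all }F\in\mathcal F_\rho .$$
This quantity is nonincreasing in $K$. It is at most $L/2$, as the constant estimator $T=L/2$ shows.

Let $\beta$ be the $1-\alpha/2$ quantile of the standard normal law, and let $\gamma=-\ln(1-\alpha)$. Let $f_1$ be the number of minima found exactly once. Our estimator is
$$T^*=\tilde C(\hat s),\qquad \hat s=1+\hat D-\frac{\theta}{2\gamma},\qquad \hat D=\min\Big\{\frac{f_1}{\lambda\hat n},\,2\theta\Big\}. \tag{8}$$
Here $\hat D$ estimates the fraction of missed minima from the singletons, in the manner of Good [13]. The term $\theta/(2\gamma)$ allows for the unknown heights of those minima.

**Theorem 2.** *Fix $0<\alpha\le1/3$. Let $\rho\to0$, with $K$ depending on $\rho$ in any way.*

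1. *If $\lambda-\ln L\to+\infty$, then*
$$\varepsilon^*(K,\rho)=(1+o(1))\max\{\varepsilon_1,\varepsilon_2\},\qquad \varepsilon_1=\frac{L^2e^{-\lambda}}{32\gamma},\qquad \varepsilon_2=\frac{2\beta\ln L}{\sqrt{27L\lambda}}. \tag{9}$$
*The estimator $T^*$ attains this half-width. The half-width in (6) satisfies $\delta=O_P(\varepsilon^*)$ uniformly on $\mathcal F_\rho$.*

2. *If $\lambda-\ln L$ is bounded above, then $\varepsilon^*(K,\rho)$ is of order $L$. If $\lambda-\ln L\to-\infty$, then $\varepsilon^*(K,\rho)=(1+o(1))L/2$.*

**Remark 1.** Part 2 covers $K\rho=5$, and any other constant in place of $5$. With such a population, no estimator is asymptotically better in the worst case than one that ignores the data.

**Remark 2.** Equation (9) contains a maximum because the two errors are largest on different landscapes. The term $\varepsilon_1$ comes from landscapes with about $\rho^{-1/2}$ minima, a few of which determine the temperature. The term $\varepsilon_2$ comes from sampling noise on landscapes with about $L$ minima.

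**Remark 3.** The upper bounds use neither smoothness nor the gradient flow. The lower bounds also constrain intervals of random width. Indeed, suppose an interval has coverage $1-\alpha$, and has half-width at most $\varepsilon$ with probability $1-\alpha'$, throughout $\mathcal F_\rho$. Then its midpoint has accuracy $\varepsilon$ at confidence $1-\alpha-\alpha'$.

## IV. An Application: Choosing the Population Size

In [2], entropies are compared across smoothing levels of a seismic objective function. Such a comparison needs each entropy to a prescribed accuracy. Theorem 2 gives the cost of that accuracy.

**Corollary.** *Fix $\varepsilon>0$ and $0<\alpha\le1/3$. As $\rho\to0$, the least $K$ with $\varepsilon^*(K,\rho)\le\varepsilon$ is*
$$K=\frac1\rho\big[\,2\ln L-\ln(32\gamma\varepsilon)+o(1)\big]. \tag{10}$$
*An estimator that is consistent uniformly on $\mathcal F_\rho$ exists if and only if $K\rho-2\ln L\to\infty$. In that case $\hat C_e$ and $\tilde C_e$ are such estimators.*

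**Proof.** If $\lambda=2\ln L+t+o(1)$ with $t$ fixed, then (9) gives $\varepsilon^*\to e^{-t}/(32\gamma)$. Monotonicity in $K$ yields (10) and the necessity of the condition. For sufficiency, apply part 2 of Theorem 1 with $n\le1/\rho$ and $Z\ge\rho$. Lemma 3 of the appendix gives $V/K\to0$. $\square$

The relevant lower bound remains valid if the estimator is also told the starting models, as its proof shows.

## V. Conclusions

We have replaced the approximate error analysis of $C_e$ by a finite-sample interval and an asymptotically exact minimax half-width. When the smallest basin has volume $\rho$, fixed accuracy costs about $2\rho^{-1}\ln\ln(1/\rho)$ descents. This cost is caused by unseen minima that shift the temperature.

Some questions remain. In the window $\lambda=\ln L+O(1)$ we have found only the order of $\varepsilon^*$. The $o(1)$ terms in Theorem 2 are not quantified, so a guarantee for a particular computation should be taken from (6). As in [2], we have assumed exact descent.

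## Appendix: Proofs for the Analysis of Confidence Intervals

### 1. Proof of Theorem 1

Suppose that $Y\ge0$, $a\ge0$, and $\Pr(Y>a+t)\le e^{-t}$ for all $t\ge0$. Writing $Y=\min(Y,a)+(Y-a)_+$ gives
$$\operatorname{sd}(Y)\le a/2+\sqrt2,\qquad \|Y\|_3\le a+2. \tag{A1}$$
Under any distribution $q$ on $n$ points, this applies to $Y=\ln(1/q_i)$ with $a=\ln n$. The reason is that the points with $q_i<e^{-t}/n$ have total mass at most $e^{-t}$.

We first bound the effect of a change of temperature.

**Lemma 1.** *For $s>0$,*
$$|s\,\tilde C'(s)|\le\tfrac14(\ln\hat n+4)\big(\ln(1/\hat Z(s))+3\big). \tag{A2}$$
*For $0<s\le2$, the right side is at most*
$$\tfrac14(\ln\hat n+4)(\ln K+5-\ln\hat n)\le\tfrac1{16}(\ln K+9)^2. \tag{A3}$$

**Proof.** Differentiation gives
$$s\,\tilde C'(s)=-\operatorname{Cov}_{\hat q(s)}\big(s\hat u_i,\ \ln(1/\hat q_i(s))+b(k_i)\big).$$
By (A1) and $0\le b\le1$, the second variable has standard deviation at most $\frac12\ln\hat n+\sqrt2+\frac12$. By (2), the first satisfies the hypothesis of (A1) with $a=\ln(1/\hat Z(s))$. Cauchy–Schwarz gives (A2).

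The $\hat u_i$ have unweighted mean at most $1$, and $x_i\ge1/K$ on $S$. Jensen's inequality therefore gives $\hat Z(s)\ge\hat ne^{-s}/K$, which proves (A3). $\square$

Next let $C^\circ$ be the expression (3) computed with the true weights $v_i$ in place of $e^{-s\hat u_i}$. Put $w_i=v_i/Z=q_i/p_i$ and $R=\sum_iw_ix_i$.

**Lemma 2.** *There is a random variable $G$ such that*
$$R\,(C^\circ-C_e)=\bar\xi+G+(R\ln R-R+1),\qquad |EG|\le\frac\theta\lambda,\qquad \operatorname{Var}G\le\frac9{KZ\lambda}. \tag{A4}$$
*The last term of the identity lies in $[0,(R-1)^2]$, and $E(R-1)^2\le1/(KZ)$. Moreover,*
$$V\le\frac{\operatorname{Var}_q(\ln q_i)}Z\le\frac{(\frac12\ln n+\sqrt2)^2}Z,\qquad \sum_ip_i|\xi_i|^3\le\frac{(2\ln n+2)^3}{Z^2}. \tag{A5}$$

**Proof.** We have $ER=1$ and $w_i\le1/Z$. The bound on $E(R-1)^2$ follows, and so does (A5) by (A1). The range of $R\ln R-R+1$ follows from $1-1/R\le\ln R\le R-1$.

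Put $\ell(k)=\sum_{j=k}^{K-1}1/j$. Then
$$C^\circ=\frac1R\sum_{i\in S}w_ix_i\big(\ell(k_i)-\ln w_i\big)+\ln R .$$
Substituting $\ln w_i=\ln q_i-\ln p_i$ gives the identity in (A4), with
$$G=\frac1K\sum_iw_i\,g_i(k_i)-1,\qquad g_i(k)=k\big(\ell(k)+\ln p_i+1\big),\quad g_i(0)=0 .$$

Let $B_i$ be binomial with parameters $K-1$ and $p_i$. Then $Eg_i(k_i)=Kp_i\big(E\ell(B_i+1)+\ln p_i+1\big)$. Use
$$\sum_{j=1}^m\frac1j=\int_0^1\frac{1-(1-t)^m}{t}\,dt,\qquad E(1-t)^{B_i}=(1-p_it)^{K-1}.$$
These give $E\ell(B_i+1)=\int_{p_i}^1[1-(1-t)^{K-1}]\,dt/t$. Hence
$$|EG|=\sum_iq_i\int_{p_i}^1\frac{(1-t)^{K-1}}t\,dt\le\sum_iq_i\frac{(1-p_i)^K}{Kp_i}\le\frac\theta\lambda .$$

For the variance, note that for $0\le k<K$,
$$g_i(k+1)-g_i(k)=\ln\frac{Kp_i}{k+1}+b(k+1)+\mathbf 1_{\{k=0\}} .$$
Evaluate this at $k=B_i$. We have $E(B_i+1)\le Kp_i+1$ and $E(B_i+1)^{-1}\le1/(Kp_i)$. Since $\ln^2z\le z+1/z-2$, the logarithm has $L^2$ norm at most $(Kp_i)^{-1/2}$. The other two terms sum to at most $2/(B_i+1)$, whose norm is at most $2(Kp_i)^{-1/2}$.

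The Efron–Stein inequality [14, Theorem 3.1] states that $\operatorname{Var}G\le\sum_{t=1}^KE(G-G_t)^2$ whenever $G_t$ does not depend on run $t$. Take $G_t$ to be the formula for $G$ with run $t$ removed from the counts. Then
$$\operatorname{Var}G\le K\sum_ip_i\,\frac{w_i^2}{K^2}\cdot\frac9{Kp_i}\le\frac9{K\lambda}\sum_ip_iw_i^2\le\frac9{KZ\lambda}.\qquad\square$$

The missed minima enter through
$$X=\frac1n\sum_{i\notin S}u_i,\qquad D=1-\frac{\hat n}n,\qquad s^*=\frac{1-X}{1-D}.$$
Both $EX$ and $ED$ are at most $\theta$. For $0<\eta\le1/2$, let $\mathcal E(\eta)$ be the event that a global minimum is found and $X,D\le\eta$. By Markov's inequality, it fails with probability at most $\theta+2\theta/\eta$.

On $\mathcal E(\eta)$ the observed temperature is $s^*\sigma$, so $s^*\hat u_i=u_i$ for $i\in S$. This identity is trivial if $\sigma=0$. Consequently, on $\mathcal E(\eta)$,
$$C^\circ=\tilde C(s^*),\qquad RZ=\hat Z(s^*),\qquad 1-\eta\le s^*\le\frac1{1-\eta},\qquad n\le2\hat n. \tag{A6}$$

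**Part 1.** Here $\eta=5\theta/\alpha\le1/2$, and $\mathcal E(\eta)$ fails with probability at most $\alpha/10+2\alpha/5=\alpha/2$. On this event $|\ln s^*|\le1.4\eta$, and $1/\hat Z(s)\le\hat c$ for $s$ between $1$ and $s^*$. Lemma 1 gives
$$|\tilde C_e-C^\circ|\le\frac{7\theta}{4\alpha}(\ln\hat n+4)(\ln\hat c+3). \tag{A7}$$

Put $\Delta_0=2/\sqrt{\alpha KZ}$, and note that $\lambda>9/4$. By Lemma 2 and Chebyshev's inequality, each of the bounds
$$|R-1|\le\Delta_0,\qquad |\bar\xi+G-EG|\le\Delta_0\big(\tfrac12\ln n+3.5\big)$$
fails with probability at most $\alpha/4$.

Suppose that both bounds hold and that $\mathcal E(\eta)$ occurs. By (A6), $\Delta_0/\sqrt R\le\Delta$. Also $1/\sqrt R\le1+\Delta$. This is clear for $R\ge1$, and for $R<1$ it follows from $1/\sqrt R=\sqrt R+(1-R)/\sqrt R$. Dividing (A4) by $R$ yields
$$|C^\circ-C_e|\le\Delta(1+\Delta)\big(\tfrac12\ln\hat n+3.85\big)+\Delta^2+(1+\Delta)^2\frac\theta\lambda\le\Delta(1+\Delta)\big(\tfrac12\ln\hat n+5\big)+\frac\theta\lambda,$$
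where we used $\theta/\lambda<0.05$. Adding (A7) proves (6), because $\theta/\lambda\le\frac{\theta}{4\alpha}(\ln\hat n+4)(\ln\hat c+3)$.

**Part 2.** A global minimum has weight $1$, so $KZ\ge\lambda$. Lemma 2 gives $R=1+o_P(1)$ and
$$C^\circ-C_e=(1+o_P(1))\,\bar\xi+O_P\big(\theta+(KZ\lambda)^{-1/2}\big). \tag{A8}$$
The event $\mathcal E(1/2)$ has probability tending to one, and
$$s^*=1+D-X+O_P(\theta^2)=1+O_P(\theta). \tag{A9}$$

Put $Z_4=\sum_ip_iv_i^4$. The variable $\sum_ix_iv_i^4$ has mean $Z_4\ge\rho$ and variance at most $Z_4/K$. On $\mathcal E(1/2)$ we have $s\hat u_i\le4u_i$ for $s\le2$. Hence, with probability tending to one, for all $s\le2$,
$$2\hat Z(s)\ge Z_4\ge\max\{Z^4,\ e^{-4}n\rho,\ e^{-4n}\}. \tag{A10}$$
The last inequality uses Jensen's inequality and $u_i\le n$.

Now (A2), (A9) and (A10) give $\tilde C_e-C^\circ=O_P(\theta\ln(en)\ln(e/Z))$. With (A8) this proves (7). Finally, (A10) gives
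$$0\le\tilde C_e-\hat C_e\le\sum_{i\in S}\frac{\hat q_i(1)}{k_i}\le\frac{n}{K\hat Z(1)}=O_P(1/\lambda).$$
For fixed $F$, take $\rho=p_m$. All remainders are then $o_P(K^{-1/2})$, and the central limit theorem applies to $\bar\xi$. $\square$

### 2. Proof of Theorem 2

We first find the constant in the bound on $V$.

**Lemma 3.** *As $\rho\to0$, uniformly over landscapes with $p_m\ge\rho$,*
$$Z\ge\rho\max\{n/e,\ L-\ln L-1\},\qquad V\le(1+o(1))V_*,\quad\text{where } V_*=\frac4{27}\,\frac{\ln^2L}{\rho L}.$$

**Proof.** We have $Z\ge\rho\sum_iv_i$, and $\sum_iv_i\ge n/e$ by Jensen's inequality. If $\sigma>0$, let $u_j$ be the largest of the $u_i$. Then $Z\ge e^{-u_j}$ and $\sum_iu_i=n$, so
$$\sum_iv_i\ge\sum_{i\ne j}(1-u_i)=u_j-1\ge\ln(1/Z)-1. \tag{A11}$$
The outer inequality is trivial if $\sigma=0$. Treating $Z>\rho L$ and $Z\le\rho L$ separately gives the bound on $Z$.

Put $\omega=\rho L/Z$. Then $\omega\le1+o(1)$ and $n\le eL/\omega$. By (A5), $\rho LV\le\omega\operatorname{Var}_q(\ln q_i)$.

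Suppose first that $\omega\le1/2$. Then $\rho LV\le\omega\big(\frac12\ln(eL/\omega)+\sqrt2\big)^2$. This expression increases with $\omega$, so it is at most $(\frac18+o(1))\ln^2L$. That suffices, since $\frac18<\frac4{27}$.

Suppose now that $\omega>1/2$. Then $n\le2eL$, and (A11) gives $\sum_iv_i\ge(1-o(1))L$. Let $A=\{i:q_i\le(\ln L)/L\}$. At most $L/\ln L$ indices lie outside $A$, and each has $v_i\le1$. Therefore
$$q(A)\ge\frac\rho Z\sum_{i\in A}v_i\ge\omega-o(1).$$
Let $Y_i=1$ on $A$, and let $Y_i=\ln(1/q_i)/\ln L$ elsewhere. Then $0\le Y_i\le1$ and $E_qY\ge\omega-o(1)$. Since $\omega>1/2$,
$$\operatorname{Var}_qY\le E_qY\,(1-E_qY)\le\omega(1-\omega)+o(1).$$
On $A$ we have
$$\ln L-\ln\ln L\le\ln(1/q_i)\le\ln(2eL)+\big(\ln(1/q_i)-\ln n\big)_+ ,$$
and the last term has $L^2(q)$ norm at most $\sqrt2$. Hence $\ln(1/q_i)-Y_i\ln L$ has norm $O(\ln\ln L)$. It follows that $\rho LV\le\big(\omega^2(1-\omega)+o(1)\big)\ln^2L$. The maximum of $\omega^2(1-\omega)$ over $\omega\ge0$ is $4/27$. $\square$

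To get the constant in $\varepsilon_1$, we need a sharp replacement for Markov's inequality. The next lemma is the Poisson limit of a theorem of Łuczak, Mieczkowska and Šileikis [15]. It belongs to a problem of Samuels, recently settled by Ling [16]. We include a direct proof.

**Lemma 4.** *Let $Y=\sum_ia_iN_i$ be a finite sum, with $a_i\ge0$ and independent Poisson variables $N_i$. If $EY\le\mu\le1/2$, then $\Pr(Y<1)\ge e^{-\mu}$.*

**Proof.** Replacing $a_i$ by $\min(a_i,1)$ preserves the event and does not increase the mean. So we may assume that $a_i\le1$ and $EY=\mu$.

Let $\Pi=\prod_i(1-a_i)^{N_i}$, with $0^0=1$. Then $E\Pi=e^{-\mu}$ and $\Pi\le e^{-Y}\le1/(1+Y)$. Put $I=E[\Pi;Y\ge1]$ and $I'=E[1-\Pi;Y<1]$, so that $\Pr(Y<1)-e^{-\mu}=I'-I$.

The Poisson identity $E[N_i\phi(N_i)]=EN_i\cdot E\phi(N_i+1)$ gives
$$I\le E[Y\Pi;Y\ge1]=\sum_ia_i\,EN_i\;E\big[(1-a_i)\Pi;\ Y\ge1-a_i\big].$$
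On the event $1-a_i\le Y<1$, we have $(1-a_i)\Pi\le Y\Pi\le1-\Pi$. Thus $I\le\mu(I+I')$. Since $\mu\le1/2$, this implies $I\le I'$. $\square$

#### The upper bound

Assume $\lambda\to\infty$. Put $\varepsilon_0=\max\{\varepsilon_1,\varepsilon_2\}$ and $\nu=\max\{n,L\}$, and note that $\varepsilon_2=\beta\sqrt{V_*/K}$. Fix $\kappa>0$. It suffices to show, for every sequence of landscapes with $p_m\ge\rho$, that
$$\liminf\Pr\big(|T^*-C_e|\le(1+3\kappa)\varepsilon_0\big)>1-\alpha. \tag{A12}$$
We may pass to subsequences freely.

Lemma 3 gives $1/Z=O(1/(\rho\nu))$ and $\bar\xi=O_P(\varepsilon_2)$. By (A8),
$$C^\circ-C_e=\bar\xi+o_P(\varepsilon_0). \tag{A13}$$
With probability tending to one, $T^*-C^\circ=\tilde C(\hat s)-\tilde C(s^*)$. Both $\hat s$ and $s^*$ equal $1+O_P(\theta)$.

*Case 1: $\lambda>3\ln L$ or $n<L^4$.* If $\lambda>3\ln L$, then (A3) gives $T^*-C^\circ=O_P\big(\theta(L+\ln\lambda)^2\big)$. This is $o_P(\varepsilon_2)$, because $L^{5/2}\le e^{5\lambda/6}$. The same estimate shows that $\varepsilon_1=o(\varepsilon_2)$ in this range.

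If $\lambda\le3\ln L$ and $n<L^4$, then (A3) gives $T^*-C^\circ=O_P(\theta L\ln L)=o_P(\varepsilon_1)$.

In either situation $T^*-C_e=\bar\xi+o_P(\varepsilon_0)$. By Lemma 3, we may assume that $V/V_*\to\tau^2\le1$. By (A5),
$$\frac{\sum_ip_i|\xi_i|^3}{V_*^{3/2}\sqrt K}=O\Big(\frac{\ln^3\nu}{\rho^2\nu^2}\cdot\frac{(\rho L)^{3/2}}{\sqrt K\ln^3L}\Big)=O\big((L\lambda)^{-1/2}\big).$$
So $\sqrt{K/V_*}\,\bar\xi$ converges in law to $\mathcal N(0,\tau^2)$. This follows from Lyapunov's theorem if $\tau>0$, and from Chebyshev's inequality if $\tau=0$. Hence (A12) holds.

*Case 2: $\lambda\le3\ln L$ and $n\ge L^4$.* Now (A5) gives $V=O(\ln^2n/(\rho n))=o(V_*)$. By (A13), $C^\circ-C_e=o_P(\varepsilon_0)$. Also $n\theta\ge L\to\infty$.

We claim that $\hat D=D+o_P(\theta)$. Let $f_0=nD$ be the number of missed minima. Then
$$0\le\frac{Ef_1}\lambda-Ef_0=\sum_i(1-p_i)^{K-1}\Big(\frac{p_i}\rho-1+p_i\Big).$$
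With $t=p_i-\rho$, the $i$th term is at most
$$e\,\theta\,e^{-(K-1)t}(2t/\rho+\rho)=O\big(\theta(1/\lambda+\rho)\big).$$
So the sum is $o(n\theta)$.

Multinomial counts are negatively associated [17]. In particular, for fixed $j$ the events $\{k_i\le j\}$ are pairwise nonpositively correlated. Hence $\operatorname{Var}f_0\le Ef_0\le n\theta$ and $\operatorname{Var}(f_0+f_1)\le E(f_0+f_1)=O(\lambda n\theta)$. It follows that
$$f_1/\lambda=f_0+o_P(n\theta),\qquad f_0\le(1+o_P(1))\,n\theta,\qquad \hat n=(1+o_P(1))\,n .$$
The truncation in (8) is therefore inactive with probability tending to one, and the claim follows. With (A9), it gives
$$s^*-\hat s=\frac\theta{2\gamma}-X+o_P(\theta). \tag{A14}$$

To bound $X$, extend the runs to an infinite sequence. Let $K'$ be an independent Poisson variable with mean $K-K^{2/3}$. With probability tending to one, $K'\le K$. In that case, every minimum missed by the first $K$ runs is also missed by the first $K'$ runs.

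The first $K'$ runs miss the minima independently. Each is missed with probability at most $(1+o(1))\theta$, because $K^{2/3}\rho\to0$. The indicator of a miss is thus stochastically dominated by a Poisson variable with mean $(1+o(1))\theta$.

Apply Lemma 4 with $a_i=\gamma u_i/((1+\kappa)n\theta)$. This is allowed because $\gamma\le\ln\frac32<\frac12$. We obtain
$$\liminf\Pr\big(X<(1+\kappa)\theta/\gamma\big)\ge e^{-\gamma/(1+\kappa)}>1-\alpha .$$
On this event, (A14) gives $|s^*-\hat s|\le(1+2\kappa+o_P(1))\,\theta/(2\gamma)$. Since $\ln K\sim L$, (A3) then gives
$$|T^*-C^\circ|\le(1+2\kappa+o_P(1))\,\frac{\theta}{2\gamma}\cdot\frac{L^2}{16}=(1+2\kappa+o_P(1))\,\varepsilon_1 .$$
This proves (A12).

It remains to bound $\delta$. In (A10), use $e^{-4}n\rho$ if $n\ge L/8$, and use $e^{-4n}\ge\sqrt\rho\ge\rho L$ otherwise. This gives $\hat c=O(1/(\rho\nu))$ with probability tending to one. Hence
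$$\delta=O_P\big(\ln\nu/\sqrt{\nu\lambda}+\theta L^2\big)=O_P(\varepsilon_0).$$

#### Preparation for the lower bounds

Partition $[0,1]^N$ into finitely many boxes with sides parallel to the axes. In box $i$, choose an interior point $\mathbf m_i$ and a value $y_i$. These data are realized by a smooth function, as follows.

Take $y^+>\max_iy_i$, and on box $i$ set
$$F(\mathbf z)=y^+-(y^+-y_i)\prod_{l=1}^N\phi_{il}(z_l).$$
Here $\phi_{il}$ is smooth and positive inside the $l$th side of the box, and vanishes to infinite order at its ends. Its only interior critical point is the $l$th coordinate of $\mathbf m_i$, where it equals $1$.

Inside the box, the gradient flow moves each coordinate monotonically to that of $\mathbf m_i$. There are no other local minima. So the basins are the boxes, up to a null set.

We also use the standard reduction to testing. Let $P_0,\dots,P_J$ be laws of the data, where $P_j$ is a mixture over functions in $\mathcal F_\rho$ that all have entropy $C^{(j)}$. Suppose that any two of the $C^{(j)}$ differ by more than $2\varepsilon$. Let $A_j$ be the event that the likelihood is maximal at $j$, with ties allowed.

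For any estimator $T$, the events $\{|T-C^{(j)}|\le\varepsilon\}$ are disjoint. The sum of their respective $P_j$-probabilities is thus at most $\int\max_jdP_j\le\sum_jP_j(A_j)$. Therefore
$$\sum_{j=0}^JP_j(A_j)<(J+1)(1-\alpha)\quad\Longrightarrow\quad\varepsilon^*\ge\varepsilon. \tag{A15}$$
Below, $H(\pi)=-\pi\ln\pi-(1-\pi)\ln(1-\pi)$.

#### The lower bound from sampling noise

This is a local normal approximation in the manner of Hájek and Le Cam. Assume $\lambda\to\infty$, and let $r=\lceil L\rceil$ and $\pi\in[\frac23,\frac34]$.

Make $\{z_1\ge\frac32r\rho\}$ a single basin with value $1$. Cut the remaining slab at $z_2=\pi$. Its upper part is one basin. Its lower part is divided along $z_1$ into $r$ equal basins. All minima in the slab have value $0$. For small $\rho$, every basin has volume at least $\rho$. The minimizers can be placed at points that do not depend on $\pi$.

The large basin has $u=r+2\ge L$. Its $q$-mass $q_0$ is therefore at most $1/L$, and it does not depend on $\pi$. Hence
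$$C_e=H(q_0)+(1-q_0)\big(H(\pi)+\pi\ln r\big),\qquad \frac{dC_e}{d\pi}=(1+o(1))\ln L ,$$
uniformly in $\pi$.

Fix $0<\beta'<\beta$ and an integer $J$. Put $\zeta=2/\sqrt{27r\lambda}$, and let $P_j$ correspond to $\pi_j=\frac23+2\beta'j\zeta$. Consecutive entropies increase by $(2+o(1))(\beta'/\beta)\,\varepsilon_2$.

Let $K_0$ be the number of runs ending in the slab, and $K_1$ the number ending in its lower part. The likelihood is proportional to $\pi^{K_1}(1-\pi)^{K_0-K_1}$. Since $K_0=(1+o_P(1))\frac32r\lambda$, we have $K_0\zeta^2/(\pi_j(1-\pi_j))\to1$ in probability.

Under $P_j$, the variable $W=(K_1-K_0\pi_j)/\sqrt{K_0\pi_j(1-\pi_j)}$ is asymptotically standard normal. For $0<j<J$, Taylor expansion gives
$$\ln\frac{dP_{j\pm1}}{dP_j}=\pm2\beta'W-2\beta'^2+o_P(1).$$
For these $j$, it follows that $\limsup P_j(A_j)\le\Pr(|\mathcal N(0,1)|\le\beta')<1-\alpha$. So (A15) applies when $J$ is a large enough constant. Letting $\beta'\uparrow\beta$ proves $\varepsilon^*\ge(1-o(1))\,\varepsilon_2$.

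#### The lower bound from unseen minima

Assume $\frac12\ln L\le\lambda\le3\ln L$. Fix $0<a<1$, $\mu>0$ and an integer $J\ge1$. Put
$$M=\lceil\rho^{-a}\rceil,\qquad r_0=\lceil\mu/\theta\rceil,\qquad B=\ln\frac{1-2M\rho}{2M\rho},\qquad h=1+\frac{1+M-B}{r_0+\frac12}.$$
Then $r_0\to\infty$, $r_0=O(L^3)$, $B\sim(1-a)L$ and $h\sim M/r_0$.

Cut the cube along $z_1$ into $M$ cells of volume $2\rho$ and one remaining basin with value $B$. Each cell has a minimum of value $0$ at the center of its left half. An *unsplit* cell is a single basin. In a *split* cell, the right half is a separate basin, with a minimum of value $h$ at its center.

For $0\le j\le J$, let $P_j$ be the law of the data when a uniformly random set of $r=r_0+j$ cells is split. For small $\rho$, all these functions belong to $\mathcal F_\rho$.

*The entropies.* The temperature is
$$\sigma_j=\frac{B+rh}{1+M+r}=1+\frac{(j-\frac12)(h-1)}{1+M+r}=1+(1+o(1))\frac{(j-\frac12)\,\theta}\mu .$$
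The minima of value $h$ have total $q$-mass at most $e^{-h/2}$. Conditioned on the minima of value $0$, the law $q$ has entropy $\ln M+O(r/M)$. The total $q$-mass of these minima is $(1-\frac r{2M})e^{t_j}$ times that of the large basin, where
$$t_j=B\Big(\frac1{\sigma_j}-1\Big)=-(1+o(1))\,\frac{(j-\frac12)(1-a)L\theta}\mu .$$
With $\pi_j=1/(1+e^{-t_j})$, the chain rule for entropy gives
$$C^{(j)}=\pi_j\ln M+H(\pi_j)+O(\rho^{a/2}). \tag{A16}$$

*The likelihoods.* Reveal the starting models as well, which can only help the estimator. Let $U$ be the number of cells whose right half contains no starting model. We have $EU=M(1-\rho)^K\sim M\theta\to\infty$, and $\operatorname{Var}U\le EU$ by negative association. Thus $U=(1+o_P(1))M\theta$.

Given the starting models, the data amount to the set of split cells among the other $M-U$ cells. If that set has $r-d$ elements, its probability under $P_j$ is $\binom Ud/\binom Mr$.

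Under $P_j$, the number $d$ of hidden split cells is hypergeometric given $U$. It converges in law to a Poisson variable $d_\infty$ with mean $\mu$, because $r\to\infty$, $r^2/M\to0$ and $rU/M\to\mu$ in probability. Whenever the neighboring index lies in $\{0,\dots,J\}$, we have under $P_j$
$$\frac{dP_{j-1}}{dP_j}=\frac{d\,(M-r+1)}{(U-d+1)\,r}=\frac d\mu+o_P(1),\qquad \frac{dP_{j+1}}{dP_j}=\frac{(U-d)(r+1)}{(d+1)(M-r)}=\frac\mu{d+1}+o_P(1). \tag{A17}$$

*Completion of part 1.* We must show $\varepsilon^*\ge(1-o(1))\varepsilon_1$. If $\lambda>3\ln L$, this follows from $\varepsilon_1=o(\varepsilon_2)$. Otherwise use the construction with $a=\frac12$ and $\gamma<\mu<1$.

By hypothesis $L\theta\to0$, so $t_j\to0$. Also $L^2\theta\ge1/L$, so the remainder in (A16) is negligible. Expanding (A16) gives
$$C^{(j)}=\tfrac12\ln M+\ln2-(1+o(1))\,\big(j-\tfrac12\big)\frac{L^2\theta}{16\mu}.$$
Since $\mu<1$, the first ratio in (A17) gives, for $j\ge1$,
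$$\limsup P_j(A_j)\le\Pr(d_\infty=0)=e^{-\mu}<1-\alpha .$$
For a large enough constant $J$, (A15) yields $\varepsilon^*\ge(1-o(1))L^2\theta/(32\mu)$. Letting $\mu\downarrow\gamma$ completes the proof of part 1.

*Proof of part 2.* Suppose that $\lambda-\ln L\to-\infty$. By monotonicity we may increase $K$ so that also $\lambda\ge\frac12\ln L$. Use the construction with $J=1$ and $\mu=\frac52$.

Now $L\theta\to\infty$, so $\pi_0\to1$ and $\pi_1\to0$. By (A16), $C^{(0)}-C^{(1)}=(a+o(1))L$. By (A17),
$$P_0(A_0)+P_1(A_1)\to\Pr(d_\infty\ge2)+\Pr(d_\infty\le2)=1+\tfrac{25}8e^{-5/2}<\tfrac43\le2(1-\alpha).$$
Thus (A15) gives $\varepsilon^*\ge(a-o(1))L/2$. Let $a\uparrow1$, and recall that $\varepsilon^*\le L/2$.

Finally, suppose only that $\lambda-\ln L$ is bounded above. Take any $t=t(\rho)\to\infty$, and increase $K$ to $\lceil(\ln L+t)/\rho\rceil$. Monotonicity and part 1 give $\varepsilon^*/L\ge(1-o(1))e^{-t}/(32\gamma)$. Since $t$ may grow arbitrarily slowly, $\varepsilon^*/L$ cannot tend to zero along any subsequence. $\square$
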